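# Learning Circles of Circles

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask what stochastic fictitious play learns in the Bala-Goyal game of information transfer with any number of agents. The answer is a circle of circles: the population splits into groups arranged in a ring, one delegate of each group visits a random member of the next, and each group is organized in the same way. When visits are sufficiently cheap and noise is small, these are exactly the possible limits of the process. For every cost, the agents may settle on a circle of circles with almost twice as many visits as they need.

## 1 Introduction

Noise is often expected to help learners. If a game has efficient strict equilibria and inefficient weak ones, then agents who experiment should drift away from the latter and be caught by the former.

The game of Bala and Goyal [1] seems to be a case in point. Its only strict equilibria are the efficient circles. Bala and Goyal proved that best response with inertia and random tie breaking reaches a circle almost surely, and later studies of trial and error learning also concentrate on the circle (see [4, 8]). Huttegger and Skyrms [7] compared reinforcement learning with fictitious play. In their simulations with three agents, a stochastic version of fictitious play always appeared to find a circle.

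But noise has a second effect. An agent who is indifferent between several partners will spread her visits over them. Agents with long memories learn that she cannot be relied upon to visit any particular one, and this can turn their own weak preferences into strict ones. The population may then be locked into a pattern, even though its network changes from round to round. Which patterns arise in this way?

We show that for logit fictitious play they have a simple recursive form, which we call a circle of circles. Each one has an explicit critical cost. Below that cost, and for small noise, it is learned with positive probability from all initial beliefs. Conversely, nothing else can be a limit if visits are sufficiently cheap. For arbitrary costs, nothing else can be a limit at which optimal play transfers all information. With three agents, the circle is learned almost surely if a visit costs more than $1/2$, but not if it costs less. With four or more agents there is no cost at which the circle is learned almost surely.

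The general theory of stochastic approximation says that attractors are reached with positive probability and unstable points are avoided [2, 11]. There are also spectral criteria for the stability of a given mixed equilibrium under smoothed best responses (see [6] and, for many players, [12]). These results do not say which equilibria are stable in a game like ours, which has continua of them. That is the problem we address.

Section 2 introduces the model, and section 3 characterizes circles of circles combinatorially. Section 4 shows that they can be learned, and section 5 proves the converse. Section 6 determines, up to an additive constant, how wasteful they can be.

## 2 The Game and the Learning Rule

Let $N=\{1,\dots,n\}$ with $n\ge3$. A strategy of agent $i$ is the set $s_i\subseteq N\setminus\{i\}$ of agents she visits. A pure profile $s$ is a *network*. An agent *reaches* herself and everyone to whom a chain of visits leads from her. If $m_i(s)$ is the number of agents whom $i$ does not reach, her payoff is
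$$u_i(s)=n-1-m_i(s)-c|s_i|,\qquad 0<c<1.$$
A network is *connected* if everyone reaches everyone. We will often use the following observation.

(∗) *Whether another agent reaches $i$ does not depend on $s_i$.*

A Nash network is connected and has no removable visit. It is therefore the union of a tree directed into agent 1 and a tree directed out of her, so it has between $n$ and $2n-2$ visits. The minimum is attained by the circles.

For a mixed profile $x$, the logit response with parameter $\beta>0$ is
$$L_i(x)(a)=\frac{\exp(\beta u_i(a,x_{-i}))}{\sum_{a'}\exp(\beta u_i(a',x_{-i}))}.$$
Large $\beta$ means little noise. As in [7], each agent keeps an urn for each other agent. It starts with arbitrary positive weights on that agent's strategies, and one ball is added for each observed choice. In *stochastic fictitious play* [5] the agents independently play logit responses to the proportions in their urns.

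Let $X_t$ be the profile of empirical frequencies after $t$ rounds. The choice probabilities in the next round are $L^t(X_t)$, where $L^t\to L$ uniformly together with first derivatives. Thus $(X_t)$ is an inhomogeneous Markov chain. In each round every network has probability at least some $p_0=p_0(\beta)>0$. For $t\ge T$,
$$tX_t=TX_T+\sum_{k=T}^{t-1}L^k(X_k)+M_t,\tag{1}$$
where $M$ is a martingale with bounded increments and $M_T=0$.

Since $M_t/t\to0$, a limit of $X_t$ is almost surely a *rest point*, that is, a solution of $L(x)=x$. These are the logit equilibria of [10]. A rest point is *unstable* if the derivative of $L$ there has an eigenvalue with real part greater than 1. Derivatives are always taken on the tangent space of the product of simplices.

If rest points converge to $x$ as $\beta\to\infty$, then any strategy that is not a best reply to $x$ has exponentially small probability in $\beta$. In particular, $x$ is a Nash equilibrium.

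## 3 Circles of Circles

A *circle of circles* on a set $G$ is defined recursively. If $G$ has one member, there is nothing to specify. Otherwise it consists of

- a partition of $G$ into $k\ge2$ parts $G_1,\dots,G_k$, arranged cyclically,
- a delegate $d_l\in G_l$ for each part, and
- a circle of circles on each part.

The pair $(d_l,G_{l+1})$ is a *link*, with *owner* $d_l$ and *target* $G_{l+1}$. All sets occurring in the recursion are called *groups*.

Let $\mathcal C$ be a circle of circles on $N$. Each group other than $N$ is the target of exactly one link. An agent may be a delegate at several levels, and her targets are pairwise disjoint. Let $B_i(\mathcal C)$ be the set of strategies consisting of exactly one member of each of $i$'s targets. Let $x^{\mathcal C}$ be the profile in which each $i$ chooses uniformly from $B_i(\mathcal C)$. In other words, the links land independently on uniformly chosen members of their targets.

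If the only groups are $N$ and the singletons, we get an ordinary circle. The next simplest case is a *circle with an outsider*. Here $n-1$ agents form a circle, one of them also visits the remaining agent, and that agent visits a random member of the circle.

These objects are singled out by a property that makes no mention of rings or hierarchies. A *box* is a product $B=B_1\times\dots\times B_n$ of nonempty sets of strategies. A strategy of $i$ is *safe* if it lets her reach everyone whenever the others play in $B$. The box is *saturated* if each $B_i$ is exactly the set of $i$'s safe strategies of minimum size.

**Theorem 1** *A box is saturated if and only if it is $B(\mathcal C)$ for a circle of circles $\mathcal C$.*

*Proof.* Let $B=B(\mathcal C)$. By induction, each group is connected by the links inside it, wherever they land. So the members of $B_i$ are safe. Now let $(i,H)$ be a link. Any other link whose owner is outside $H$ has a target that is disjoint from $H$ or properly contains it. Hence all those links can avoid $H$ at once, and a safe strategy of $i$ must meet $H$. Since her targets are disjoint, $B$ is saturated.

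Conversely, let $B$ be saturated. Then all its networks are connected. We first construct the links. Fix $i$. For $j\ne i$, let $A_j$ be the set of agents other than $i$ who reach $j$ without passing through $i$ in every network of $B$. A strategy of $i$ that meets every $A_j$ is safe. On the other hand, every agent outside $A_j\cup\{i\}$ has a strategy in the box that avoids $A_j$, for otherwise she would belong to $A_j$. If they all use such strategies, $i$ cannot reach $j$ unless she visits $A_j$. So a strategy is safe exactly when it meets every $A_j$.

We have $j\in A_j$, and $k\in A_j$ implies $A_k\subseteq A_j$. Therefore the inclusion-minimal sets among the $A_j$ are pairwise disjoint. Call them the targets of $i$, and call $(i,H)$ a link for each such $H$. By saturation, $B_i$ consists of the strategies that pick one member of each target.

Say that a link *enters* a set $Y$ if its owner is outside $Y$ and its target is contained in $Y$. We have two facts.

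(a) Every nonempty proper subset $Y$ of $N$ is entered by a link. Otherwise all agents outside $Y$ could avoid $Y$.

(b) A target $H$ of $i$ is entered only by the link $(i,H)$. Indeed, her other targets are disjoint from $H$, and every agent outside $H\cup\{i\}$ can avoid $H$.

By (a), every singleton is a target. If two targets $H,H'$ intersect, some link enters $H\cap H'$. Its owner is outside one of them, say $H$. By (b) its target is $H$, so $H\subseteq H'$. Thus any two targets are nested or disjoint.

Let $G$ be $N$ or a target with at least two members. The maximal targets properly contained in $G$ form a partition $G_1,\dots,G_k$ with $k\ge2$. By (b), there is just one link with target $G_l$, and its owner lies in $G$. So she lies in some $G_{\pi(l)}$ with $\pi(l)\ne l$.

Take a cycle of the map $\pi$, and let $Y$ be the union of the corresponding parts. Suppose $Y\ne G$. A link entering $Y$ has its target inside some $G_l\subseteq Y$, and so it enters $G_l$. By (b) its owner lies in $G_{\pi(l)}\subseteq Y$, a contradiction. Hence $\pi$ is a single cycle through all the parts. Applying this to every $G$ gives a circle of circles. ■

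Knuth [9] showed that every strongly connected digraph can be decomposed recursively into cycles of strongly connected digraphs. Theorem 1 concerns sets of networks. It says that saturated boxes are decompositions of this kind, with the point of exit from each part fixed and the point of entry left free.

Every Nash network $s$ belongs to some $B(\mathcal C)$. To see this, take a maximal box containing $s$ in which all networks are connected and all strategies of each $i$ have size $|s_i|$. No safe strategy is smaller, since $s$ is Nash. By (∗), any safe strategy of the same size could be added. So the box is saturated.

Different circles of circles have different boxes, and there are many of them: 8 for three agents and 138 for four. Adding one outsider at a time shows that there are at least $n!(n-1)!/2$. Only $(n-1)!$ are ordinary circles.

Costs enter through the following quantity. The *value* of a link is the expected number of agents whom its owner fails to reach if she omits it, while all other links land as in $x^{\mathcal C}$. Let $v(\mathcal C)$ be the smallest value of a link.

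**Lemma 1** *We have $v(\mathcal C)\ge n^{-n}$. If $c<v(\mathcal C)$, the best replies of $i$ to $x^{\mathcal C}$ are exactly the members of $B_i(\mathcal C)$. If $c>v(\mathcal C)$, then $x^{\mathcal C}$ is not a Nash equilibrium.*

*Proof.* Suppose $(i,H)$ is omitted. Fewer than $n$ targets properly contain $H$. Their links avoid $H$ independently, each with probability at least $1/n$. If they all do, $i$ does not reach $H$. This proves the first claim, and the third is immediate.

Let $c<v(\mathcal C)$, and let $H_1,\dots,H_d$ be the targets of $i$. A strategy with more than $d$ visits is worse than the members of $B_i$. So is a strategy outside $B_i$ with $d$ visits, since it is not safe.

Now let $|a|<d$. Let $R_l$ be the random set of agents other than $i$ reached from $H_l$ without passing through $i$. Since $H_l$ is internally connected, any visit to $H_l$ yields exactly $R_l$. The targets of $i$ are the minimal sets $A_j$ in the proof of Theorem 1. So for each $j\in a$ there is a fixed $l$ such that $j$ always lies in $R_l$. It follows that $a$ yields at most $\bigcup_{l\in I}R_l$ for a fixed set $I$ with $|I|\le|a|$.

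The agents lost by omitting only the $l$th link are those in $R_l$ and in no other $R_{l'}$. These sets are disjoint, and $a$ loses all of them with $l\notin I$. Its expected loss is therefore at least $(d-|a|)v(\mathcal C)$, which exceeds the cost saved. ■

An agent's only link has value $n-1$. In a circle with an outsider, the visit to the outsider has value 1. If the agent who makes that visit omits her other link, her loss is uniform on $\{0,\dots,n-2\}$. So for a circle with an outsider,
$$v(\mathcal C)=\min\{1,(n-2)/2\}.\tag{2}$$

## 4 What Can Be Learned

Payoffs are constant on $B(\mathcal C)$, so the noise keeps the agents spread evenly over it. Lemma 1 keeps them from leaving. (The last step of the following proof is an instance of the principle that attainable attractors are reached with positive probability; see [2].)

**Theorem 2** *Let $c<v(\mathcal C)$. There is a neighborhood of $x^{\mathcal C}$ which, for all large $\beta$, contains exactly one rest point $x^{\mathcal C,\beta}$. This point is not unstable, and its distance from $x^{\mathcal C}$ is exponentially small in $\beta$. From any initial urns, $X_t$ converges to it with positive probability.*

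*Proof.* Let $|\cdot|$ be the $\ell^1$ norm. By Lemma 1 there are $r,\gamma>0$ such that, whenever $|x-x^{\mathcal C}|\le r$, every strategy outside the box earns at least $\gamma$ less than each of the same agent's strategies inside it. Write $z'$ and $z''$ for the coordinates of a vector $z$ inside and outside the box. For $\beta\ge1$ put
$$\|z\|=|z'|+\beta^2|z''|,$$
and let $V$ be the convex set of profiles with $\|x-x^{\mathcal C}\|\le r$.

For $a\in B_i$, the expected loss $m_i(a,x_{-i})$ is a polynomial in which every monomial contains a coordinate of $x''$. On $V$ we have $|x''|\le r\beta^{-2}$. So the derivative of this polynomial in direction $z$ is $O(|z''|+\beta^{-2}|z'|)=O(\beta^{-2}\|z\|)$. The derivative of $L_i(x)(a)$ in direction $z$ is
$$\beta\sum_{e}L_i(x)(a)\,L_i(x)(e)\,D\big[u_i(a,\cdot)-u_i(e,\cdot)\big]z .$$
Terms with $a,e\in B_i$ are $O(\|z\|/\beta)$. All others are $O(\beta\exp(-\gamma\beta)\|z\|)$. Hence, for large $\beta$, the derivative of $L$ has norm at most $1/2$ on $V$. Also $\|L(x^{\mathcal C})-x^{\mathcal C}\|=O(\beta^2\exp(-\gamma\beta))$.

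So $L$ is a contraction of $V$ into itself. Its fixed point $x^*$ is exponentially close to $x^{\mathcal C}$ and is not unstable. Any rest point with $|x-x^{\mathcal C}|\le r/2$ has $|x''|=O(\exp(-\gamma\beta))$. It therefore lies in $V$ and equals $x^*$.

Now fix a large $\beta$, so that $\|x^*-x^{\mathcal C}\|\le r/2$, and take $T$ large. Then $\|L^k-L\|\le r/8$ for all $k\ge T$. Since every finite history is possible, $\|X_T-x^*\|\le r/4$ with positive probability. Given this, Azuma's inequality and a union bound show that with probability at least $1/2$ we have $\|M_t\|\le rt/8$ for all $t\ge T$.

On this event, (1) and induction give $\|X_t-x^*\|\le r/2$ for all $t\ge T$. Since $M_t/t\to0$ almost surely, (1) then gives
$$\limsup\|X_t-x^*\|\le\tfrac12\limsup\|X_t-x^*\|.$$
So $X_t\to x^*$. ■

By (2), four or more agents can thus fail to learn the circle at every cost $c\in(0,1)$. Three agents can fail if $c<1/2$. If $c<n^{-n}$, noise eliminates no Nash network at all. Each one is, with positive probability, played with a long run frequency that stays bounded away from zero as the noise vanishes.

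## 5 What Cannot Be Learned

We first rule out unstable rest points. For a single rest point, results of this kind go back to Pemantle [11]. We include a proof because our rest points need not be isolated and our agents may have different initial urns.

**Lemma 2** *For every $\beta$, almost surely $X_t$ does not converge to an unstable rest point.*

*Proof.* We show that every unstable rest point has a neighborhood $U$ such that, almost surely, $X_t\notin U$ infinitely often. This suffices, since countably many of these neighborhoods cover all unstable rest points.

Let $J$ be the derivative of $L$ at the point. Choose $\lambda>1$ below the largest real part of an eigenvalue and different from all real parts. Split tangent vectors as $z=z_++z_-$ according to the eigenvalues with real part above and below $\lambda$. There are an inner product making the two parts orthogonal and an $\eta>0$ such that
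$$\langle z_+,(J-\lambda)z_+\rangle\ge\eta|z_+|^2,\qquad\langle z_-,(J-\lambda)z_-\rangle\le-\eta|z_-|^2 .$$
Put $\rho(z)=2|z_+|-|z|$. Then $\rho(z)\le|z|$. Where $\rho>0$, the gradient of $\rho$ has norm at most 3, its Hessian is $O(1/|z|)$, and
$$\langle\nabla\rho(z),Jz\rangle\ge\lambda\rho(z)+\eta|z|.$$
Choose a convex neighborhood $U$ on which the derivative of $L^t$ is within $\eta/6$ of $J$ for all large $t$.

Run two copies $X,X'$ of the process from a large time $T$. Couple them so that in each round they play the same network with the largest possible probability. Put $Z_t=t(X_t-X'_t)$ and $\rho_t=\rho(Z_t)$. The increment of $Z_t$ is bounded and has conditional mean $L^t(X_t)-L^t(X'_t)$. It is nonzero with probability $O(|Z_t|/t)$.

Let $K$ be a large constant, and let $\sigma$ be the first time from $T$ on at which $\rho_t<K$ or one of the copies is outside $U$. Before $\sigma$, Taylor's formula gives, conditionally on the past,
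$$\mathbb E\,\Delta\rho_t\ge\frac{\lambda\rho_t+\eta|Z_t|/2-C}{t},\qquad\mathbb E(\Delta\rho_t)^2\le\frac{C|Z_t|}{t},$$
where $C$ does not depend on $K$ or $T$. Now use $1/(1+u)\le1-u+2u^2$ for $|u|\le1/2$. If $K$ is large enough, we obtain
$$\mathbb E\,[1/\rho_{t+1}]\le(1-\lambda/t)/\rho_t .$$
Hence $t^\lambda/\rho_t$, stopped at $\sigma$, is a positive supermartingale. Since $\rho_t=O(t)$ and $\lambda>1$, it follows that $\sigma<\infty$ almost surely. If $\rho_T\ge2K$, optional stopping gives $\mathbb P(\rho_\sigma<K)\le1/2$. So one of the two copies has probability at least $1/4$ of being outside $U$ at some time from $T$ on.

There is an integer tangent vector $z$ with $\rho(z)\ge2K$. It is the difference of the strategy counts of two sequences of networks of a common length $h$. After any history, each sequence is played next with probability at least $p_0^h$. Thus, after any sufficiently long history, the process is later outside $U$ with probability at least $p_0^h/4$. Lévy's zero-one law completes the proof. ■

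It remains to locate the rest points that are not unstable. The derivative of $L$ has trace zero, a familiar source of instability at mixed equilibria (see [6, 12]). Stability is still possible if the agents have opposed interests, as in matching pennies. What excludes this here is that two agents who reach each other suffer the same loss. When failures of connectivity are rare, this common interest dominates the trace of the square of the derivative.

**Theorem 3** *Let $x^k$ be rest points for parameters $\beta_k\to\infty$, none of them unstable, and let $x^k\to x$. Assume one of the following.*

*(i) $c\le2^{-8n^2}$.*

*(ii) $n=3$.*

*(iii) Whenever one agent plays a best reply to $x$ and the others play $x$, the network is disconnected with probability less than $\delta=2^{-7n^2}$.*

*Then $x=x^{\mathcal C}$ for a circle of circles with $v(\mathcal C)\ge c$.*

*Proof.* Let $F$ be the event that the network is disconnected. Let $E_i\subseteq F$ be the event that somebody fails to reach $i$. By (∗), $E_i$ does not depend on $s_i$.

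We first note that (i) implies (iii). A best reply of $i$ to $x$ is as good as visiting everybody, so its expected loss is at most $(n-1)c$. Since $x$ is Nash, $F$ has probability at most $n(n-1)c$ under $x$. As $F=E_i\cup\{m_i>0\}$, the probability in (iii) is at most $(n^2-1)c<\delta$.

From now on probabilities refer to a network $s$ drawn from $x^k$, and $\|\cdot\|$ is the corresponding $L^2$ norm. We write $\beta$ for $\beta_k$. Constants do not depend on $k$. Put
$$\alpha=\max_j\|\mathbb P(F\mid s_j)\|,\qquad b=\max_{i\ne j}\|\mathbb P(F\mid s_i,s_j)\|.$$
Then $\mathbb P(F)\le\alpha\le b$. We will show that $\beta b$ is bounded, and deduce the theorem from this.

*Step 1: a trace bound.* For a function $g$ of the network, let
$$g^{ij}=\mathbb E[g\mid s_i,s_j]-\mathbb E[g\mid s_i]-\mathbb E[g\mid s_j]+\mathbb Eg .$$
Let $J$ be the derivative of $L$ at $x^k$. Represent a tangent vector $z_j$ of agent $j$ by the function $f=z_j/x^k_j$, which has mean zero. The diagonal blocks of $J$ vanish. Differentiating the logit formula shows that block $(i,j)$ sends $f$ to $-\beta\,\mathbb E[m_i^{ij}f(s_j)\mid s_i]$.

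The real parts of the eigenvalues of $J$ are at most 1 and sum to zero, so they are bounded. The trace of $J^2$ is at most the sum of their squares. Therefore
$$\operatorname{tr}J^2=\beta^2\sum_{i\ne j}\mathbb E\big[m_i^{ij}m_j^{ij}\big]\le C.\tag{3}$$

*Step 2: an inequality for rare failures.* For any mixed profile with $p=\mathbb P(F)$,
$$\max_i\mathbb E\big[\mathbb P(F\mid s_i)^2\big]\ge4^{-n}p^{2-1/n}.\tag{4}$$
To prove this, assume $p>0$. The event $F$ is the union, over nonempty proper subsets $Y$ of $N$, of the events that $s_i\subseteq Y$ for all $i\in Y$. One of them has probability $q\ge2^{-n}p$. We have $q=\prod_{i\in Y}q_i$ with $q_i=\mathbb P(s_i\subseteq Y)$, so some $q_i\le p^{1/n}$. When $s_i\subseteq Y$ we have $\mathbb P(F\mid s_i)\ge q/q_i$. The left side of (4) is thus at least $q^2/q_i$, as required.

*Step 3: $\beta b$ is bounded under (iii).* Let $\varphi=\max_lm_l$. Outside $E_i$ everyone reaches all the agents whom $i$ reaches, and so $\varphi=m_i$. Hence
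$$0\le\mathbb E[\varphi-m_i\mid s_i,s_j]\le n\,\mathbb P(E_i\mid s_j)\le n\,\mathbb P(F\mid s_j).$$
Fix $i\ne j$ and put $g=\mathbb E[\varphi\mid s_i,s_j]$, so that $g\ge\mathbb P(F\mid s_i,s_j)$. Since also $0\le m_i,m_j\le n\mathbf 1_F$, we can write $m_i^{ij}=g-h$ and $m_j^{ij}=g-h'$ with $\|h\|,\|h'\|\le3n\alpha$. Then
$$\mathbb E\big[m_i^{ij}m_j^{ij}\big]=\Big\|g-\frac{h+h'}2\Big\|^2-\Big\|\frac{h-h'}2\Big\|^2\ge(\|g\|-3n\alpha)_+^2-9n^2\alpha^2 .$$
So the sum in (3) is at least $2(b-3n\alpha)_+^2-9n^4\alpha^2$. If $b\ge5n^2\alpha$, this is at least $b^2/2$, and (3) bounds $\beta b$.

Suppose instead that $b<5n^2\alpha$. Let $j$ attain the maximum defining $\alpha$, and let $a$ be a strategy with $\mathbb P(F\mid s_j=a)\le\delta$. Apply (4) with $j$'s strategy fixed at $a$. Since $4^{-n}\delta^{-1/n}=32^n>1$, we get
$$\sum_{i\ne j}\mathbb E\big[\mathbb P(F\mid s_i,s_j)^2\,\big|\,s_j=a\big]\ge32^n\,\mathbb P(F\mid s_j=a)^2 .$$
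By (iii), for large $k$ the remaining strategies of $j$ are not best replies to $x$. Their total probability $\varepsilon$ is thus exponentially small. Averaging over $a$ gives $nb^2\ge32^n(\alpha^2-\varepsilon)_+$. As $32^n\ge50n^5$,
$$b^2\ge50n^4(\alpha^2-\varepsilon)\ge2b^2-50n^4\varepsilon .$$
So $b^2\le50n^4\varepsilon$, and $\beta b$ is bounded in this case too.

*Step 4: $\beta b$ is bounded under (ii).* Visiting nobody is strictly dominated and has exponentially small probability. Let $I_{ij}$ indicate that $s_i=\{j\}$, and let $p_{ij}$ be its mean. If everybody visits somebody, then $m_i=\sum_{j\ne i}I_{ij}I_{ji}$. Up to an exponentially small error, the sum in (3) is therefore
$$\sum_{i\ne j}p_{ij}(1-p_{ij})\,p_{ji}(1-p_{ji}).$$
If $p_{ij}\to1$, then $\{i\}$ is not a best reply of $j$ to $x$, so $p_{ji}$ is exponentially small. Hence (3) gives $p_{ij}p_{ji}=O(\beta^{-2})$ for every pair. It follows that $b^2\le\mathbb P(F)=O(\beta^{-2})$.

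*Step 5: $x$ is uniform on its support.* Since $\mathbb P(F)\le b\to0$, inequality (4) gives
$$\beta\,\mathbb P(F)\le2^n\beta b\,\mathbb P(F)^{1/(2n)}\to0 .$$
Let $B_i$ be the support of $x_i$. All networks in the box $B$ are connected. Since $x$ is Nash, the members of $B_i$ have a common size $d_i$, and no safe strategy is smaller. For any two strategies $a,a'$ of that size,
$$\frac{x^k_i(a)}{x^k_i(a')}=\exp\big(\beta\,\mathbb E[m_i\mid s_i=a']-\beta\,\mathbb E[m_i\mid s_i=a]\big).\tag{5}$$
For $a\in B_i$ we have $\beta\,\mathbb E[m_i\mid s_i=a]\le n\beta\,\mathbb P(F)/x_i^k(a)\to0$. So $x_i$ is uniform on $B_i$.

*Step 6: $B$ is saturated.* Suppose that some safe strategy $a$ of size $d_i$ lies outside $B_i$. By (5), any such strategy satisfies
$$\beta\,\mathbb P(F\mid s_i=a)\to\infty.\tag{6}$$
Let $y$ be the largest probability that $x^k$ gives to a strategy outside the box. Passing to a subsequence, let it be attained by the strategy $e$ of agent $j$. By (∗), a disconnected network in which one agent plays safely must have some other agent playing outside the box. So $\mathbb P(F\mid s_i=a)=O(y)$, and $\beta y\to\infty$. In particular $e$ is a best reply to $x$.

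If $e$ is not safe, $\mathbb P(F\mid s_j=e)$ has a positive limit. Since $b^2\ge y\,\mathbb P(F\mid s_j=e)^2$, we get $\beta b\to\infty$, a contradiction.

If $e$ is safe, it has size $d_j$, and (6) applies to it. For each $k$ there is a strategy $e'\notin B_l$ of some $l\ne j$ such that
$$\mathbb P(F,\,s_l=e'\mid s_j=e)\ge\mathbb P(F\mid s_j=e)/(n2^n).$$
Its probability $y'$ is at most $y$. Therefore
$$b^2\ge yy'\,\mathbb P(F\mid s_j=e,s_l=e')^2=\frac y{y'}\,\mathbb P(F,\,s_l=e'\mid s_j=e)^2\ge\frac{\mathbb P(F\mid s_j=e)^2}{n^24^n}.$$
Again $\beta b\to\infty$, a contradiction.

Thus $B$ is saturated. By Theorem 1 and Step 5, $x=x^{\mathcal C}$ for some $\mathcal C$. Lemma 1 gives $v(\mathcal C)\ge c$. ■

We can now state the classification for the learning process itself.

**Theorem 4** *Suppose that $c\le2^{-8n^2}$, or that $n=3$ and $c\ne1/2$. For all large $\beta$ and all initial urns, the following hold.*

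*(a) Each point $x^{\mathcal C,\beta}$ with $v(\mathcal C)>c$ is the limit of $X_t$ with positive probability.*

*(b) Almost surely, $X_t$ does not converge to any other point.*

*If $c\le2^{-8n^2}$, every circle of circles occurs in (a).*

*Proof.* Part (a) is Theorem 2, and the last claim follows from Lemma 1. By Lemma 1 and (2), no $\mathcal C$ has $v(\mathcal C)=c$. Suppose that for arbitrarily large $\beta$ there were a rest point that is neither unstable nor listed in (a). By Theorem 3, a sequence of such points would converge to some $x^{\mathcal C}$ with $v(\mathcal C)>c$. This contradicts the uniqueness in Theorem 2. Now (b) follows from Lemma 2. ■

In the setting simulated in [7] we can also prove convergence. We use a result of Benaïm and Faure [3, Corollary 4.6]. Let
$$y_{t+1}-y_t=\frac{f(y_t)+\xi_{t+1}}{t+1}.$$
Suppose $f$ is a Lipschitz, real analytic vector field on $\mathbb R^d$ with a global attractor, and that its Jacobian is everywhere irreducible with nonnegative off-diagonal entries. Suppose the $\xi_{t+1}$ are bounded martingale differences whose conditional covariance is a continuous, uniformly positive definite function of $y_t$. Then $y_t$ converges almost surely.

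**Theorem 5** *Let $n=3$, let every urn start with one ball per strategy, and let $\beta$ be large given $c$. If $c>1/2$, then $X_t$ converges almost surely to the rest point of one of the two circles. If $c<1/2$, it converges almost surely to the rest point of one of the eight circles of circles, each with positive probability.*

*Proof.* Number the agents modulo 3. Let $p_i$ and $r_i$ be the believed probabilities that $i$ visits $i+1$ and $i-1$, respectively. The four strategies of $i$ have expected payoffs
$$0,\qquad1-c+p_{i+1},\qquad1-c+r_{i-1},\qquad2-2c .$$
So the probability that $i$ next visits $i+1$ has a positive derivative in $p_{i+1}$ and a negative one in $r_{i-1}$. For a visit to $i-1$ the signs are reversed.

After a shift of time by four, $y=(p,-r)$ follows a recursion of the above form. Here $f(y)+y$ is analytic and bounded on $\mathbb R^6$, with bounded derivative, and the signs just noted give the conditions on the Jacobian. The covariance condition holds on the range of the process because every network has probability at least $p_0$. So $(p,r)$ converges almost surely. Hence the choice probabilities converge, and by (1) so does $X_t$. Theorem 4 and (2) identify the limits. ■

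## 6 Superfluous Visits

A circle with an outsider wastes only one visit. A circle of circles in which every split has two parts uses $2n-2$ visits, the maximum for circles of circles and for Nash networks alike. One might hope that such waste is possible only when visits are cheap, since many random visits should make some link dispensable. This is not so.

**Theorem 6** *There is an absolute constant $K$ such that for every $n$ some circle of circles has at least $2n-4K$ links and $v(\mathcal C)\ge1$. For every $c\in(0,1)$ and all large $\beta$, it is learned with positive probability.*

*Proof.* The second claim follows from the first by Theorem 2. If $n\le2K$, take a circle. Otherwise place the agents in a row and cut it into two intervals whose sizes differ by at most one. Continue in this way down to singletons, except that an interval containing 1 or $n$ is left uncut once it has at most $2K$ members.

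Make the two end intervals ordinary circles. Their sizes $n_1,n_2$ lie between $K$ and $2K$. Make each interval that was cut a circle with two parts, whose delegates are the two agents next to the cut. There are $2n+2-n_1-n_2\ge2n-4K$ links.

Each part of a cut interval has between one third and two thirds of its members. Put $\kappa=\prod_{k\ge1}(1-(2/3)^k)>0$. If $G$ is one of our intervals and $Y\subseteq G$, it follows that
$$\mathbb P(\text{no link whose target contains }G\text{ lands in }Y)\ge\kappa\,(1-|Y|/|G|).\tag{7}$$

Consider first a link inside an end circle. If it is its owner's only link, its value is $n-1$. In any case, if it is omitted, (7) shows that the next $\lfloor K/2\rfloor$ members of the circle are missed with probability at least $\kappa/2$. So its value is at least 1 for large $K$.

Now consider the link of agent $i$ across a cut between $i$ and $i+1$. Links pointing to the left are treated symmetrically. Let $G_1\subset G_2\subset\dots\subset N$ be the groups containing both $i$ and $i+1$. Let $g_k=|G_k|$, and let $\ell_k$ be the number of members of $G_k$ to the left of the cut. Call $k$ a *left step* or a *right step* according to the side on which $G_{k+1}$ extends $G_k$. Put
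$$w_k=\ell_k\prod_{l<k,\ l\text{ a left step}}\frac{\ell_l}{g_l}.$$

Suppose $i$ omits her link, and let $Y_k$ be the part of $G_k$ to the right of the cut. Only two kinds of links can lead into $Y_k$ from outside: those whose target contains $G_k$, and those with target $G_l$ for a left step $l<k$. By independence and (7), $i$ misses all of $Y_k$ with probability at least $\kappa w_k/g_k$.

We have $|Y_1|\ge g_1/3$. A right step $k$ adds at least $g_{k+1}/3$ agents to $Y_k$ and has $w_{k+1}=w_k$. Hence the value of the link is at least
$$\frac\kappa3\Big(w_1+\sum_{k\text{ a right step}}w_k\Big).\tag{8}$$

Now $w_1=\ell_1\ge1$. At a left step,
$$\frac{w_{k+1}}{w_k}=\frac{\ell_{k+1}}{g_k}\ge1+\frac{\ell_k-1}{g_k}\ge1 .$$
If the preceding step was also a left step, then $\ell_k-1\ge g_k/3$, and this ratio is at least $4/3$.

Suppose that (8) is less than 1, and put $A=3/\kappa$. Then $g_1\le3\ell_1<3A$, and there are fewer than $A$ right steps. Before the last right step, at most $\log_{4/3}A$ left steps directly follow another left step. So there are at most $2A+\log_{4/3}A$ steps up to and including the last right step. Each step at most triples the size of the group.

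The group obtained after the last right step (or $G_1$, if there is none) contains every agent to the right of the cut. Thus $n-i$ is bounded by an absolute constant that does not depend on $K$. But $n-i\ge K$, which is a contradiction for large $K$. ■

So the worst circle of circles that can be learned costs asymptotically twice as much as the circle, just as the worst Nash network does.

## 7 An Outlook

Two questions remain open for four or more agents. First, we have classified the limit points, but we have not proved that the process converges almost surely. Second, the unconditional classification requires a very small cost, and we have not tried to optimize the bound. At larger costs Theorems 2 and 6 still apply. By Theorem 3, any further limit would have to admit a best reply that leaves the network disconnected with probability at least $2^{-7n^2}$. We do not know whether there are such limits.

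Huttegger and Skyrms suggested that a model of the other players may be what learners need in order to transfer information efficiently. Our results show that such a model is not enough, even together with persistent experimentation. The agents may learn to arrange groups in circles without ever merging those circles into one.
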